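\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\Pg}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\bg}{\overline{\gamma}}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}

\title{The optimal risk of Gaussian filtering with exponential criteria as a Laplace transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal risk of the discrete time filtering problem with an exponential criterion is studied as a function of the criterion. Although the optimal filter changes with the risk parameter, it is shown that for every Gaussian signal the optimal exponential moments are those of a single infinitely divisible law. When the square of the centered signal is infinitely divisible, the same holds jointly in all the weights of the criterion, and the law is obtained by progressively erasing the points of a Poisson process. For nonsingular covariances this condition is also necessary for an infinitely divisible joint law. Finally, for given nonzero gains and positive weights and for almost every $T\times T$ covariance, the optimal risk at the single horizon $T$, as a function of the risk parameter, determines the covariance up to exactly $2^{T(T-1)/2}$ possibilities.
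\end{abstract}

\section{Introduction}

In the linear exponential Gaussian (LEG) filtering problem, a causal estimate is judged by an exponential moment of its accumulated squared error. For Markov signals see, \textit{e.g.}, Whittle \cite{whittle} and Speyer \textit{et al.} \cite{speyer}. Kleptsyna, Le Breton and Viot solved the problem for arbitrary Gaussian signals, in continuous time in \cite{KLV08} and in discrete time in \cite{KLV}. In these works the criterion is fixed. Here we let it vary and ask what kind of function the optimal risk is.

We use the model of \cite{KLV}. The signal $X=(X_1,\dots,X_T)$ is Gaussian with covariance matrix $K$. Its mean does not affect the optimal risk, so we take it to be zero. The observations are
$$
Y_t=A_tX_t+\varepsilon_t,\qquad 1\le t\le T,
$$
where the gains $A_t$ are real numbers and the $\varepsilon_t$ are i.i.d. $\mathcal N(0,1)$ variables independent of $X$. We write $a_t=A_t^2$, $\YY_t=\sigma(Y_1,\dots,Y_t)$ and $\pi_t(\cdot)=\E(\cdot\mid\YY_t)$. A filter is a sequence $h$ of $\YY_t$-measurable variables $h_t$. For weights $Q_t\ge0$ its loss is $L(h)=\sum_tQ_t(X_t-h_t)^2$. Put
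$$
R(\mu)=\inf_h\E e^{\mu L(h)/2}\quad(\mu\ge0),\qquad
R(\mu)=\sup_h\E e^{\mu L(h)/2}\quad(\mu<0),
$$
so that $\mu R(\mu)$ is the optimal LEG risk. To vary all the weights at once, put also
$$
\Phi(\lambda)=\sup_h\E\exp\Big\{-\frac12\sum_{t=1}^T\lambda_t(X_t-h_t)^2\Big\},\qquad\lambda\in\R_+^T.
$$

Each filter gives a Laplace transform, and $R$ and $\Phi$ are the envelopes of these transforms. Our question is the following: \emph{are the envelopes themselves Laplace transforms, and if so, of what?} For noncausal estimates the answer is trivial, because one estimate is then optimal for all $\mu$ (see, \textit{e.g.}, \cite{merhav}). The optimal causal filter, however, changes with the criterion.

We call a nonnegative random variable $L^*$ a \emph{virtual loss}, and a nonnegative random vector $\zeta$ a \emph{vector of virtual errors}, if respectively
$$
R(\mu)=\E e^{\mu L^*/2}\quad(\mu\in\R),\qquad
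\Phi(\lambda)=\E e^{-\lambda\cdot\zeta/2}\quad(\lambda\in\R_+^T).
$$
Our first aim is to show that a virtual loss always exists and is infinitely divisible (Theorem~\ref{loss}). For nonzero gains and positive weights, no filter has this loss distribution unless the $X_t$ are independent.

Our second aim is to describe the virtual errors. The answer depends on the vector $X^2=(X_1^2,\dots,X_T^2)$.
\begin{itemize}
\item If $X^2$ is infinitely divisible, it is distributed as the sum of the points of a Poisson process. Then $\zeta$ is obtained by erasing each point from a random time on, at which the observations ``detect'' it (Theorem~\ref{iso}).
\item For nonsingular $K$, this is the only case where an infinitely divisible $\zeta$ exists (Theorem~\ref{converse}).
\item A vector $\zeta$, not necessarily infinitely divisible, always exists for $T\le3$ but may fail to exist for $T=4$. If no minor of $K$ vanishes, it exists for all gains and all orderings of the coordinates if and only if any $T-1$ coordinates of $X^2$ form an infinitely divisible vector (Theorem~\ref{exist}).
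\end{itemize}

Our third aim is to find how much of the signal can be read from the virtual loss. The loss distribution of a linear filter is described by $T$ numbers. For nonzero gains, positive weights and almost every $K$, the law of $L^*$ turns out to determine all the $T(T+1)/2$ entries of $K$, up to a finite ambiguity which we count exactly (Theorem~\ref{inverse}).

The closest earlier result is the product formula for the optimal risk in \cite{KLV}, which is our starting point. Gaussian vectors with infinitely divisible squares were characterized by Griffiths \cite{griffiths} and Bapat \cite{bapat}. Their relation to Markov processes, local times and random loops is the subject of the so-called isomorphism theorems; see, \textit{e.g.}, Eisenbaum and Kaspi \cite{EK} and Le Jan \cite{lejan}. Those theorems represent the square of a given Gaussian field, whereas Theorem~\ref{iso} represents the values of a family of optimization problems. We are not aware of an earlier connection between the two subjects.

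Section~\ref{VL} deals with the virtual loss and Section~\ref{VE} with the virtual errors. Section~\ref{PC} contains examples and an application to the choice of measurements. The inverse problem is solved in Section~\ref{IP}.

\section{The virtual loss}\label{VL}

Inside matrix expressions, a vector stands for the diagonal matrix of the appropriate size. Let $K_t$ be the covariance of $(X_1,\dots,X_t)$ and let $P_t=K_t(I+aK_t)^{-1}$ be its conditional covariance given $\YY_t$. Put
$$
B_t=Q^{1/2}P_tQ^{1/2},\qquad \mu_c=1/\max_t\|B_t\|\in(0,\infty],
$$
and let $B_t^\circ$ be $B_t$ without its last row and column. Denote by $N(B,b)$ the number of eigenvalues of $B$ larger than $b$, and set
$$
\xi(b)=\sum_{t=1}^T\big[N(B_t,b)-N(B_t^\circ,b)\big],\qquad b>0.
$$
Each term is a spectral shift function. By Cauchy's interlacing theorem it takes only the values $0$ and $1$.

\begin{theorem}\label{loss}
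For any $K$, $A$ and $Q$, the nonnegative infinitely divisible variable $L^*$ with no drift and with L\'evy density
$$
n(x)=\frac14\int_0^\infty\frac{\xi(b)}{b^2}\,e^{-x/(2b)}\,db,\qquad x>0,
$$
is a virtual loss, and $R(\mu)$ is finite exactly for $\mu<\mu_c$.

If $A_t\ne0$ and $Q_t>0$ for all $t$, then there is a filter whose loss has the law of $L^*$ if and only if $K$ is diagonal.
\end{theorem}

The proof is given at the end of Section~\ref{DF}.

\begin{rem}\label{both}
If $\zeta$ is a vector of virtual errors, then $Q\cdot\zeta$ has the law of $L^*$ for every $Q$, since their transforms agree for $\mu\le0$. So $\zeta$, although defined through risk-preferring criteria, also gives all the risk-averse optimal values, finite or not.
\end{rem}

\subsection{Determinantal form of the optimal risk}\label{DF}

For $x\in\R^T$ put $\Delta(x)=\det(I+Kx)$. Denote by $x_{\le t}$ the vector $x$ with its coordinates after $t$ replaced by zero, and let $x_{<t}=x_{\le t-1}$. The next formula is that of Theorem~1 in \cite{KLV}, written with determinants. We include a short proof, which also gives the exact range of $\mu$.

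\begin{proposition}\label{det}
For $\mu<\mu_c$ we have $R(\mu)=\prod_tr_t$, where $r_t>0$ and
\begin{equation}\label{rt}
r_t^2=\frac{\det(I-\mu B_t^\circ)}{\det(I-\mu B_t)}
=\frac{\Delta(a_{\le t}-\mu Q_{<t})}{\Delta(a_{\le t}-\mu Q_{\le t})}.
\end{equation}
If $\mu_c<\infty$, then $R(\mu)\to\infty$ as $\mu\uparrow\mu_c$.
\end{proposition}

\paragraph{Proof}
Let $L_t$ be the sum of the first $t$ terms of $L(h)$. Given $\YY_t$, the variables $h_1,\dots,h_t$ are constants and $(X_1,\dots,X_t)$ is Gaussian with covariance $P_t$. Since $\mu<\mu_c$, both $e^{\mu L_{t-1}/2}$ and $e^{\mu L_t/2}$ are conditionally integrable. Reweight the conditional law by $e^{\mu L_{t-1}/2}$ and normalize it. The new law is Gaussian, and its covariance depends neither on $h$ nor on $Y$. Let $\hat x_t$ and $\tg_t$ be the mean and the variance of $X_t$ under this law. A one-dimensional Gaussian integral gives
$$
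\pi_t\big(e^{\mu L_t/2}\big)=\pi_t\big(e^{\mu L_{t-1}/2}\big)\,r_t
\exp\Big\{\frac\mu2Q_tr_t^2(h_t-\hat x_t)^2\Big\},
$$
with $r_t=(1-\mu Q_t\tg_t)^{-1/2}$. The same computation for a centered vector with covariance $P_t$ and $h=0$ gives the first equality in \eqref{rt}. The second follows from
$$
\det(I+xP_t)=\Delta(a_{\le t}+x_{\le t})/\Delta(a_{\le t}).
$$
Taking expectations, we get
$$
\mu\E e^{\mu L_t/2}\ge r_t\,\mu\E e^{\mu L_{t-1}/2},
$$
with equality for $h_t=\hat x_t$. Hence $R(\mu)=\prod_tr_t$. We also see that, if $\mu\ne0$ and $Q_t>0$, any optimal filter satisfies $h_t=\hat x_t$ a.s.

Now suppose $\mu_c<\infty$ and let $t$ be the first index with $\|B_t\|=1/\mu_c$. Since $B_t^\circ\preceq B_{t-1}$, we have $\|B_t^\circ\|<1/\mu_c$, and so $r_t\to\infty$ as $\mu\uparrow\mu_c$. The other factors are at least $1$ for $\mu\ge0$. \qed

\paragraph{Proof of Theorem \ref{loss}}
\textbf{I.} We have $\int xn(x)\,dx=\int\xi(b)\,db<\infty$, so $L^*$ is well defined. For $\mu<\mu_c$, apply the equality $-\log(1-\mu\beta)=\int_0^\beta\mu(1-\mu b)^{-1}db$ to each eigenvalue $\beta$ of $B_t$ and $B_t^\circ$. This gives
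$$
\log R(\mu)=\frac\mu2\int_0^{1/\mu_c}\frac{\xi(b)}{1-\mu b}\,db
=\int_0^\infty\big(e^{\mu x/2}-1\big)n(x)\,dx=\log\E e^{\mu L^*/2}.
$$
Both $R(\mu)$ and $\E e^{\mu L^*/2}$ are nondecreasing in $\mu$. By Proposition~\ref{det} they are therefore both infinite for $\mu\ge\mu_c$.

\textbf{II.} If $K$ is diagonal, then $r_t^{-2}=1-\mu Q_tP_t(t,t)$, and the loss of the filter $h_t=\pi_t(X_t)$ has the law of $L^*$.

Conversely, let $L(h)$ have the law of $L^*$. Then $h$ is optimal for every $\mu<0$, so almost surely $\hat x_t=h_t$ for all rational $\mu<0$. On the other hand, as $\mu\to0$,
$$
\hat x_t=\pi_t(X_t)+\mu\sum_{s<t}Q_sP_t(t,s)\big(\pi_t(X_s)-h_s\big)+O(\mu^2).
$$
Hence the sum vanishes a.s. The vector $Y$ has a positive density, $h_s$ does not depend on $Y_t$, and $\pi_t(X_s)$ is affine in $Y_t$ with slope $A_tP_t(t,s)$. It follows that $A_t\sum_{s<t}Q_sP_t(t,s)^2=0$, \textit{i.e.}, $P_t(t,s)=0$ for $s<t$. Since $K_t=(I-P_ta)^{-1}P_t$, also $K(t,s)=0$ for $s<t$. \qed

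\section{The virtual errors}\label{VE}

By Proposition~\ref{det},
\begin{equation}\label{Phi}
\Phi(\lambda)^2=\prod_{t=1}^T\frac{\Delta(a_{\le t}+\lambda_{<t})}{\Delta(a_{\le t}+\lambda_{\le t})}.
\end{equation}
For nonsingular $K$ we write $J=K^{-1}$ and $G(x)=(J+x)^{-1}$. With $e_t$ the $t$-th basis vector, we then have $\Delta(x+ye_t)=\Delta(x)(1+yG_{tt}(x))$. Consider the condition
\begin{enumerate}
\item[$(M)$] there are signs $\epsilon_t=\pm1$ such that $\epsilon_s\epsilon_tJ_{st}\le0$ for all $s\ne t$.
\end{enumerate}
The theorem of Griffiths and Bapat \cite{griffiths,bapat} states that, for nonsingular $K$, the vector $X^2$ is infinitely divisible if and only if $(M)$ holds.

\subsection{An isomorphism theorem}

Suppose that $X^2$ is infinitely divisible; here $K$ may be singular. Its support contains the origin, so it has no drift, and its L\'evy measure $\nu$ on $\R_+^T$ satisfies
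\begin{equation}\label{levy}
\frac12\log\Delta(x)=\int\big(1-e^{-x\cdot\ell/2}\big)\,\nu(d\ell),\qquad x\in\R_+^T.
\end{equation}
Let $(\ell^i)$ be the points of a Poisson process with intensity $\nu$, so that $\sum_i\ell^i$ has the law of $X^2$. At each time $t$, each point $\ell$ not detected before is detected with probability $1-e^{-a_t\ell_t/2}$, independently of the others. Thus the detection time $\tau\in\{1,\dots,T,\infty\}$ of $\ell$ satisfies
$$
\Pg(\tau>t\mid\ell)=e^{-a_{\le t}\cdot\ell/2},\qquad t\le T.
$$

\begin{theorem}\label{iso}
If $X^2$ is infinitely divisible, then for any gains
$$
\zeta_t=\sum_i\ell_t^i\,\mathbf 1(\tau_i>t),\qquad1\le t\le T,
$$
is an infinitely divisible vector of virtual errors. Consequently $R(\mu)=\E\exp\{\frac\mu2\sum_tQ_t\zeta_t\}$ for all $Q\in\R_+^T$ and all real $\mu$.
\end{theorem}

\paragraph{Proof}
The pairs $(\ell^i,\tau_i)$ form a Poisson process, so $\zeta$ is infinitely divisible. For one pair we have the telescoping sum
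$$
1-\exp\Big\{-\frac12\sum_{t<\tau}\lambda_t\ell_t\Big\}
=\sum_{t=1}^T\mathbf 1(\tau>t)\big(e^{-\lambda_{<t}\cdot\ell/2}-e^{-\lambda_{\le t}\cdot\ell/2}\big).
$$
The exponential formula for Poisson processes then gives
\begin{equation}\label{campbell}
-\log\E e^{-\lambda\cdot\zeta/2}
=\sum_{t=1}^T\int e^{-a_{\le t}\cdot\ell/2}\big(e^{-\lambda_{<t}\cdot\ell/2}-e^{-\lambda_{\le t}\cdot\ell/2}\big)\,\nu(d\ell).
\end{equation}
By \eqref{levy} and \eqref{Phi}, the right-hand side is $-\log\Phi(\lambda)$. The last assertion follows from Remark~\ref{both}. \qed

\begin{rem}
\begin{enumerate}
\item Under $(M)$ the points $\ell^i$ are the occupation times of a Poisson ensemble of loops on $\{1,\dots,T\}$ (\textit{cf.} \cite{lejan}). A closed walk $(t_1,\dots,t_n,t_{n+1}=t_1)$ with $t_k\ne t_{k+1}$ has intensity $\frac1{2n}\prod_k|J_{t_kt_{k+1}}|/J_{t_kt_k}$, and each visit to $t$ lasts an exponential time of mean $2/J_{tt}$. The loops which stay at $t$ have durations with intensity $e^{-J_{tt}y/2}dy/(2y)$. So $\zeta_t$ is the time spent at $t$ by the loops which the first $t$ observations have missed.
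\item The sum of the points which are never detected has the transform $(\Delta(a)/\Delta(a+\lambda))^{1/2}$. Hence $\zeta$ is distributed as the vector of squared smoothing errors $(X_t-\pi_T(X_t))^2$ plus an independent nonnegative vector, which carries the whole price of causality.
\end{enumerate}
\end{rem}

\subsection{The converse statement}

\begin{theorem}\label{converse}
For nonsingular $K$ the following assertions are equivalent.
\begin{enumerate}
\item[(i)] The vector $X^2$ is infinitely divisible.
\item[(ii)] For at least one choice of the gains there is an infinitely divisible vector of virtual errors.
\item[(iii)] Observations have diminishing returns: for every $\lambda\in\R_+^T$, all second order partial derivatives of $a\mapsto-\log\Phi(\lambda)$ are nonnegative on $(0,\infty)^T$.
\end{enumerate}
\end{theorem}

\paragraph{Proof}
Theorem~\ref{iso} and \eqref{campbell} show that (i) implies (ii) and (iii). For the converse we study the signs of the entries of $G$, an idea which appears in a related setting in Eisenbaum \cite{E14}.

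\textbf{I.} Join $j\ne k$ by an edge when $J_{jk}\ne0$. Let $\Gamma$ be a connected component of this graph and let $t=\max\Gamma$. The determinant $\Delta$ factorizes over the components. Therefore only the $t$-th factor in \eqref{Phi} depends on $\lambda_t$, and
$$
-2\,\partial_{\lambda_t}\log\Phi(\lambda)=G_{tt}(a+\lambda).
$$
Under (ii), the L\'evy--Khintchine formula shows that the left-hand side has nonnegative second derivatives in $\lambda\in(0,\infty)^T$. Under (iii), we use $-2\log\Phi(ye_t)=\log(1+yG_{tt}(a))$, divide by $y$ and let $y\downarrow0$. In both cases we find that, for all $x$ with sufficiently large coordinates,
\begin{equation}\label{triple}
0\le\partial_j\partial_kG_{tt}(x)=2\,G_{tj}(x)\,G_{jk}(x)\,G_{kt}(x),\qquad j,k\in\Gamma.
\end{equation}

\textbf{II.} For $x=(y,\dots,y)$ we have $G(x)=y^{-1}I-y^{-2}J+O(y^{-3})$ as $y\to\infty$. So there is a nonempty open set of $x$ on which \eqref{triple} holds and $G_{jk}(x)J_{jk}<0$ for every edge $jk$.

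For $j\in\Gamma$ the rational function $G_{tj}$ is not identically zero. Indeed, take a shortest path from $t$ to $j$ and let $x_i\to\infty$ for all $i$ off this path. Then $G_{tj}$ tends to the corner entry of the inverse of an irreducible tridiagonal matrix, which is not zero.

Hence our open set contains a point $x$ with $G_{tj}(x)\ne0$ for all $j\in\Gamma$. Let $\epsilon_j$ be the sign of $G_{tj}(x)$. By \eqref{triple}, $\epsilon_j\epsilon_kG_{jk}(x)\ge0$, and so $\epsilon_j\epsilon_kJ_{jk}<0$ on every edge of $\Gamma$. As $\Gamma$ is arbitrary, $(M)$ holds. \qed

\subsection{Existence without infinite divisibility}

We now ask only for the existence of $\zeta$. Then the last coordinate of the signal is free, but the others are not.

\begin{theorem}\label{exist}
\begin{enumerate}
\item[(a)] If $K$ is nonsingular and $(X_1^2,\dots,X_{T-1}^2)$ is infinitely divisible, a vector of virtual errors exists for all gains. For $T\le3$ it exists for every $K$ and all gains.
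\item[(b)] Suppose that no minor of $K$ vanishes. A vector of virtual errors exists for every ordering of the coordinates of $X$ and all gains if and only if any $T-1$ coordinates of $X^2$ form an infinitely divisible vector.
\end{enumerate}
\end{theorem}

Below, a \emph{transform} is a function $\lambda\mapsto\int e^{-\lambda\cdot\ell/2}\kappa(d\ell)$ on a closed orthant, where $\kappa$ is a finite positive measure on this orthant. Transforms are stable under products, under positive mixtures with finite total mass, and under pointwise limits which are continuous at $0$. We shall use \eqref{Phi} in the form
\begin{equation}\label{Phig}
\Phi(\lambda)=\Delta(a+\lambda)^{-1/2}\prod_{t=1}^Tg_t,\qquad
g_t=\left[\frac{\Delta(a_{\le t}+\lambda_{<t})}{\Delta(a_{<t}+\lambda_{<t})}\right]^{1/2}.
\end{equation}
For nonsingular $K$ we have $g_t^2=1+a_tG_{tt}(a_{<t}+\lambda_{<t})$. The necessity in (b) rests on the following obstruction.

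\begin{proposition}\label{four}
Let $T=4$, let $K$ be nonsingular, and write $\E(X_3\mid X_1,X_2)=\beta_1X_1+\beta_2X_2$. Suppose that
$$
K_{12}\beta_1\beta_2<0,\qquad K_{13}K_{24}\ne K_{14}K_{23}.
$$
Then there is no vector of virtual errors for $A=(0,0,1,0)$, nor for any sufficiently close gains.
\end{proposition}

\paragraph{Proof}
Since $\Phi$ is continuous in $A$, the set of gains for which it is a transform is closed. So it is enough to treat $A=(0,0,1,0)$. Multiplying $X_1$ and $X_2$ by nonzero constants then only rescales $\lambda_1$ and $\lambda_2$. Hence we may assume $\beta_1=\beta_2=1$ and $K_{12}<0$. Write
$$
K_2^{-1}+\diag(\lambda_1,\lambda_2)=M=\begin{pmatrix}x&\omega\\ \omega&y\end{pmatrix},\qquad\omega>0,
$$
and let $c$ be the variance of $X_3-X_1-X_2$. In \eqref{Phig} we have $g_1=g_2=g_4=1$ and
$$
g_3^2=1+c+(1\ \ 1)M^{-1}\binom11=1+c+\frac{x+y-2\omega}{xy-\omega^2}.
$$
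Let $C$ be the cross-covariance of $(X_1,X_2)$ and $(X_3,X_4)$, and let $\Sigma$ be the conditional covariance of the second pair given the first. The upper left $2\times2$ block of $J$ is $K_2^{-1}+H$, where $H=K_2^{-1}C\Sigma^{-1}C'K_2^{-1}$. Since $\det C\ne0$, the matrix $H$ is positive definite.

Suppose that $\Phi$ is a transform. As $n\to\infty$,
$$
n\sqrt{\det K}\,\Phi(\lambda_1,\lambda_2,n,n)\longrightarrow\det(M+H)^{-1/2}g_3.
$$
So there is a positive measure $\kappa$ on $\R_+^2$ such that the function $\psi(x,y)=\int e^{-xu-yv}\kappa(du,dv)$ satisfies, for all large $x$ and $y$,
\begin{equation}\label{hyper}
(xy-\omega^2)\det(M+H)\,\psi(x,y)^2=(1+c)(xy-\omega^2)+x+y-2\omega.
\end{equation}
On the diagonal this reads
$$
\psi(x,x)=\det(M+H)^{-1/2}\Big(1+c+\frac2{x+\omega}\Big)^{1/2}.
$$
For $x=y\ge\omega$ the matrix $M$ is nonnegative definite. Hence the right-hand side is real analytic on $(\omega-\delta,\infty)$ for some $\delta>0$.

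By Landau's theorem \cite[Ch.~II, \S5]{widder}, the abscissa of convergence of the Laplace transform of a positive measure is a singular point of this transform. Therefore $\psi(x,x)<\infty$ for $x>\omega-\delta$. It follows that $\psi$ is finite and analytic in the whole quadrant $x,y>\omega-\delta$, and \eqref{hyper} holds there. This quadrant contains points with $xy=\omega^2$, $x>0$ and $x\ne y$. At such a point the left-hand side of \eqref{hyper} is zero and the right-hand side is positive, a contradiction. \qed

\paragraph{Proof of Theorem \ref{exist}}
\textbf{I.} We prove (a). Let $\nu$ be the L\'evy measure of $(X_1^2,\dots,X_{T-1}^2)$. For $t<T$, by \eqref{levy},
$$
\log g_t=\int e^{-(a_{<t}+\lambda_{<t})\cdot\ell/2}\big(1-e^{-a_t\ell_t/2}\big)\,\nu(d\ell).
$$
This is a transform, hence so is $g_t$. It remains to treat $\Delta(a+\lambda)^{-1/2}g_T$.

Put $s=1/G_{TT}(a_{<T}+\lambda_{<T})$. By Frullani's formula,
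$$
g_T=\Big(1+\frac{a_T}s\Big)^{1/2}=\exp\int_0^\infty e^{-sy/2}\,\frac{1-e^{-a_Ty/2}}{2y}\,dy
=\int e^{-sy/2}\kappa(dy),
$$
where the positive measure $\kappa$ on $\R_+$ depends only on $a_T$. Let $p$ be the density of $X$, and for $u\ge0$ put
$$
F(u)=\int_{\R^{T-1}}p(z,\sqrt u)\exp\Big\{-\frac12\sum_{t<T}(a_t+\lambda_t)z_t^2\Big\}dz=F(0)\,e^{-su/2}.
$$
The integral shows that $F(u)$ is a transform in $\lambda$ for each $u$, and the last expression shows that $F(u)e^{-sy/2}=F(u+y)$. Consequently
$$
\Delta(a+\lambda)^{-1/2}g_T=\int_\R\int_{\R_+}e^{-(a_T+\lambda_T)x^2/2}F(x^2+y)\,\kappa(dy)\,dx
$$
is a transform. So $\Phi$ is a transform, and $\Phi(0)=1$.

Condition $(M)$ always holds in dimension at most two. This settles the case $T\le3$ for nonsingular $K$, and singular $K$ follow by passing to the limit.

\textbf{II.} The sufficiency in (b) follows from (a). For the necessity, let $U$ be a set of $T-1$ indices such that $(X_i^2)_{i\in U}$ is not infinitely divisible. Let $u$ be the remaining index and let $J^U$ be the inverse of the covariance of $(X_i)_{i\in U}$. No entry of $J^U$ vanishes.

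There are distinct $i,j,k\in U$ with $J^U_{ij}J^U_{jk}J^U_{ki}>0$. Otherwise, for a fixed $i_0\in U$, the signs $\epsilon_{i_0}=1$ and $\epsilon_i=-\mathop{\mathrm{sign}}J^U_{i_0i}$, $i\ne i_0$, would satisfy $(M)$. Changing the signs of some coordinates does not affect $\Phi$, so we may assume that these three entries are positive.

Put $W=U\setminus\{i,j,k\}$ and let $\widetilde K$ be the conditional covariance of $(X_i,X_j,X_k,X_u)$ given $(X_w)_{w\in W}$. The blocks of $\widetilde K$ and $J^U$ on $\{i,j,k\}$ are inverse to each other, and the second one has only positive entries. So the first one has a negative entry, and we name the three indices so that $\widetilde K_{ij}<0$. Under $\widetilde K$, the regression coefficients of $X_k$ on $X_i$ and $X_j$ are $-J^U_{ik}/J^U_{kk}$ and $-J^U_{jk}/J^U_{kk}$. Their product is positive.

Next, $\widetilde K_{ik}\widetilde K_{ju}-\widetilde K_{iu}\widetilde K_{jk}$ is a nonzero multiple of the minor of $K$ with rows $W\cup\{i,j\}$ and columns $W\cup\{k,u\}$. Hence $\widetilde K$ satisfies the assumptions of Proposition~\ref{four}.

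Now order the coordinates as $W,i,j,k,u$, and take $A_k=1$ and all other gains zero. Put $\lambda_w=n$ for $w\in W$. For $x$ supported on $\{i,j,k,u\}$,
$$
n^{-|W|}\Delta(n\mathbf 1_W+x)\longrightarrow\det K_W\,\det(I+\widetilde Kx),\qquad n\to\infty,
$$
where $K_W$ is the block of $K$ on $W$. By \eqref{Phig}, $n^{|W|/2}\Phi$ converges to a positive multiple of the function $\Phi$ associated with $\widetilde K$ and the gains $(0,0,1,0)$. This limit is not a transform, so $\Phi$ is not one either. \qed

\begin{rem}
For one fixed ordering and fixed gains, Theorem~\ref{exist}(a) is only a sufficient condition. We do not have an exact criterion for existence in that case.
\end{rem}

\section{Particular cases and applications}\label{PC}

The two basic examples of \cite{KLV} lie on opposite sides of Theorem~\ref{converse}.

\subsection{Gauss-Markov sequences}

Let $X_t=\alpha_tX_{t-1}+\sigma_t\widetilde\varepsilon_t$, $X_0=0$, with $\sigma_t>0$ and i.i.d. standard Gaussian $\widetilde\varepsilon_t$. The matrix $J$ is tridiagonal, so $(M)$ holds. Here the virtual errors form a Markov chain.

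For $u\ge0$ define a random variable $\Theta_t(u)$ as follows. Split $u$ into pieces whose proportions have the Poisson--Dirichlet distribution with parameter $1/2$. Keep each piece $y$ independently with probability $e^{-a_ty/2}$, and add up the pieces kept. Then, with independent splittings at different times,
$$
\zeta_t=\Theta_t\Big(\big(\alpha_t\sqrt{\zeta_{t-1}}+\sigma_t\widetilde\varepsilon_t\big)^2\Big),\qquad\zeta_0=0,
$$
is a vector of virtual errors.

Indeed, the pieces of a variable with the law of $c\chi_1^2$ form a Poisson process with intensity $e^{-y/(2c)}dy/(2y)$ (see \cite[Ch.~9]{kingman}). So $\Theta_t$ maps this law to that of $c(1+a_tc)^{-1}\chi_1^2$, whatever $c$ is. By induction, after reweighting by $e^{-\lambda_{<t}\cdot\zeta/2}$, the variable $\zeta_t$ has the law of $\tg_t\chi_1^2$, where
$$
\tg_t=\frac{\bg_t}{1+a_t\bg_t},\qquad
\bg_{t+1}=\sigma_{t+1}^2+\frac{\alpha_{t+1}^2\bg_t}{1+(a_t+\lambda_t)\bg_t},\qquad\bg_1=\sigma_1^2.
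$$
This is the Riccati equation for $\bg_t=G_{tt}(a_{<t}+\lambda_{<t})$. Hence $\E e^{-\lambda\cdot\zeta/2}=\prod_t(1+\lambda_t\tg_t)^{-1/2}=\Phi(\lambda)$.

\subsection{Some non-Markovian signals}

Let $X_t=\widetilde\varepsilon_t+\alpha\widetilde\varepsilon_{t-1}$ with $\alpha\ne0$. The three entries above the diagonal of $K_3^{-1}$ have the positive product $\alpha^4(1+\alpha^2)^2/(\det K_3)^3$, which contradicts $(M)$. So for $T\ge3$ this moving average has no infinitely divisible vector of virtual errors, although for $T=3$ a vector of virtual errors exists.

For the summed random walk $X_t=2X_{t-1}-X_{t-2}+\widetilde\varepsilon_t$, $X_0=X_{-1}=0$, we have $K_{12}\beta_1\beta_2=-4$ and $K_{13}K_{24}-K_{14}K_{23}=1$. By Proposition~\ref{four}, for $T=4$ and an open set of gains it has no virtual errors at all.

A fractional Brownian motion with Hurst index at most $1/2$ has an infinitely divisible square (Eisenbaum \cite{E03}). So Theorem~\ref{iso} applies to any finite sample of it.

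\subsection{Choice of the measurements}

Fix $\mu\ne0$ and $Q$, and consider the optimal certainty equivalent $\mathcal C(a)=\frac2\mu\log R(\mu)$ as a function of $a$. Suppose that finitely many additional independent measurements are available, and that using the $i$-th one adds a vector $a^{(i)}\in\R_+^T$ to $a$.

\begin{corollary}
Suppose that $X^2$ is infinitely divisible and $\mathcal C(a)<\infty$. For either sign of $\mu$, the improvement
$$
f(S)=\mathcal C(a)-\mathcal C\Big(a+\sum_{i\in S}a^{(i)}\Big)
$$
is a nondecreasing submodular function of the set $S$. In particular, choosing $k$ measurements greedily gives at least the fraction $1-1/e$ of the best improvement possible with $k$ measurements.
\end{corollary}

\paragraph{Proof}
By Theorem~\ref{iso} and the computation \eqref{campbell} with $\lambda=-\mu Q$,
$$
\mathcal C(a)=\sum_t\int e^{-a_{\le t}\cdot\ell/2}w_t(\ell)\,\nu(d\ell),\qquad
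w_t(\ell)=\frac2\mu\big(e^{\mu Q_{\le t}\cdot\ell/2}-e^{\mu Q_{<t}\cdot\ell/2}\big)\ge0.
$$
So $f$ is a positive mixture of functions $S\mapsto1-\prod_{i\in S}c_i$ with $0\le c_i\le1$. These functions are nondecreasing and submodular. The last assertion is the theorem of Nemhauser, Wolsey and Fisher \cite{NWF}, applied to $f$. \qed

\medskip
For the mean square error of noncausal estimates of a Gaussian free field, submodularity is known; see, \textit{e.g.}, Mahalanabis and \v Stefankovi\v c \cite{MS}.

\section{Complementary part: recovering the covariance}\label{IP}

In this section the horizon $T$, the gains $A_t\ne0$ and the weights $Q_t>0$ are fixed. Replacing $X_t$ by $\sqrt{Q_t}X_t$ and $a_t$ by $a_t/Q_t$, we may assume that $Q_t=1$.

For nonsingular $K$, let $\theta_{t,1}\le\dots\le\theta_{t,t}$ be the eigenvalues of $B_t^{-1}=K_t^{-1}+a$. They form the $t$-th row of a triangular array $\theta(K)$ with $d=T(T+1)/2$ entries. Call an array \emph{regular} if, for each $t$, the numbers $\theta_{t-1,1},\dots,\theta_{t-1,t-1},a_t$, rearranged increasingly as $\eta_1,\dots,\eta_t$, satisfy
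\begin{equation}\label{interlace}
\eta_1<\theta_{t,1}<\eta_2<\theta_{t,2}<\dots<\eta_t<\theta_{t,t}.
\end{equation}
``Almost every'' refers to the Lebesgue measure on positive definite matrices.

\begin{theorem}\label{inverse}
\begin{enumerate}
\item[(a)] For almost every $K$ the array $\theta(K)$ is regular. Every regular array comes from exactly $2^{T(T-1)/2}$ positive definite matrices, and they all have the same function $R$.
\item[(b)] For almost every $K$, any $T\times T$ covariance matrix with the same function $R$ is nonsingular and has the same array.
\end{enumerate}
Hence, for almost every $K$, exactly $2^{T(T-1)/2}$ covariance matrices give the same law of the virtual loss as $K$.
\end{theorem}

\begin{rem}
When $a_t$ is constant, the array is equivalent to the list of the spectra of $K_1,\dots,K_T$, \textit{i.e.}, to the Gelfand--Tsetlin pattern of $K$. The reconstruction of a matrix from these spectra is well known (see, \textit{e.g.}, Parlett and Strang \cite{PS}), and step I below adapts it. The main point is (b): one function, at one horizon, separates all the rows. The exceptional set cannot be omitted, since for constant $a_t$ permuting the entries of a diagonal $K$ preserves $R$ but in general changes the array.
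\end{rem}

\paragraph{Proof}
\textbf{I.} Put $p_t(\mu)=\prod_i(\theta_{t,i}-\mu)$ and $p_0=1$. Given $K_{t-1}$, we parametrize $K_t$ by the vector $\beta\in\R^{t-1}$ of regression coefficients of $X_t$ on its past and by the residual variance $c>0$. Then
$$
B_t^{-1}=\begin{pmatrix}B_{t-1}^{-1}&0\\0&a_t\end{pmatrix}+\frac1c\binom{-\beta}1\binom{-\beta}1'.
$$
If $\beta_i$ are the coordinates of $\beta$ in an orthonormal eigenbasis of $B_{t-1}$, taking determinants gives
\begin{equation}\label{secular}
\frac{p_t(\mu)}{(a_t-\mu)\,p_{t-1}(\mu)}=1+\frac1c\Big[\frac1{a_t-\mu}+\sum_{i<t}\frac{\beta_i^2}{\theta_{t-1,i}-\mu}\Big].
\end{equation}

Suppose that $\eta_1,\dots,\eta_t$ are distinct. The left-hand side of \eqref{secular} equals $1+\sum_iw_i/(\eta_i-\mu)$, where
$$
w_i=\prod_j(\theta_{t,j}-\eta_i)\Big/\prod_{j\ne i}(\eta_j-\eta_i).
$$
Under \eqref{interlace} all $w_i$ are positive. Conversely, for positive $w_i$ this rational function has one zero between any two consecutive poles and one after the last pole. So the rows satisfying \eqref{interlace} are mapped smoothly and bijectively onto the positive vectors $(c,\beta_1^2,\dots,\beta_{t-1}^2)$.

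Each such row therefore comes from exactly $2^{t-1}$ extensions of $K_{t-1}$, which gives the count in (a). Moreover, almost every extension satisfies \eqref{interlace}, and a null set of rows comes from a null set of extensions. In particular, for almost every extension the new row avoids $a_{t+1}$. By induction and Fubini's theorem, $\theta(K)$ is regular for almost every $K$, and the preimage under $\theta$ of any null set of arrays is null.

\textbf{II.} Let $D_t=\det(I+K_t(a-\mu I))=p_t(\mu)\det K_t$. Since $\Delta$ is affine in each variable, \eqref{rt} gives
$$
(a_t-\mu)\,r_t^2=a_t-\mu D_{t-1}/D_t.
$$
If $p_{t-1}(a_t)\ne0$, then \eqref{secular} shows that $\det K_t/\det K_{t-1}=c=p_{t-1}(a_t)/p_t(a_t)$. Hence, whenever $K$ is nonsingular and no $p_{t-1}(a_t)$ vanishes,
\begin{equation}\label{Rtheta}
R(\mu)^2=\prod_{t=1}^T\frac{q_t(\mu)}{p_t(\mu)\,p_{t-1}(a_t)},\qquad\mu<\mu_c,
\end{equation}
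where $q_t$ is the polynomial
$$
q_t(\mu)=\frac{a_t\,p_t(\mu)\,p_{t-1}(a_t)-\mu\,p_{t-1}(\mu)\,p_t(a_t)}{a_t-\mu}.
$$
Since $\mu_c$ is the smallest entry of the array, a regular array determines $R$. This completes the proof of (a).

\textbf{III.} To prove (b) we may discard null sets of arrays. So we assume that the $d$ positive entries are distinct and differ from all the $a_s$. Then $q_t$ does not vanish at an entry of row $t-1$ or $t$, because exactly one term of its numerator vanishes there. Also $q_t(0)\ne0$, and $q_t$ does not depend on the other rows. Discarding another null set, we may therefore assume that no $q_t$ vanishes at any entry. Then the rational function \eqref{Rtheta} has $d$ distinct poles, namely the entries of $\theta=\theta(K)$.

Let $\widehat K$ have the same function $R$. By \eqref{rt}, the product of the corresponding polynomials $\det(I-\mu\widehat B_t)$ vanishes at these $d$ points, and its degree is at most $d$. So $\widehat K$ is nonsingular, and $\theta(\widehat K)=\rho\theta$ for some permutation $\rho$ of the $d$ positions. It remains to show that $\rho$ preserves the rows.

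For $T=1$ there is nothing to prove. For $T=2$, the interlacing for a positive rank one perturbation shows that the second row consists of the second and the fourth smallest of the three entries and $a_2$. This holds for both matrices, so their rows agree.

\textbf{IV.} Let $T\ge3$. Denote by $\Psi(\theta)$ the right-hand side of \eqref{Rtheta} at $\mu=-1$, viewed as a rational function of $d$ indeterminates. At our array we have $\Psi(\rho\theta)=\Psi(\theta)$. For each permutation for which this equality is not an identity, it holds only on a null set, which we discard. So we may assume that $\Psi\circ\rho=\Psi$ identically.

Let $V_t$ be the set of positions in rows $t-1$ and $t$, for $t\ge2$. We have
$$
(a_t+1)\,q_t(-1)=a_t\prod_{v\in V_t}f_v+\prod_{v\in V_t}\tilde f_v,\qquad
\{f_v,\tilde f_v\}=\{\theta_v+1,\ \theta_v-a_t\}.
$$
For any nonempty $V\subset V_t$, the polynomials $\prod_Vf_v$ and $\prod_V\tilde f_v$ are linearly independent. Therefore, for any partition of $V_t$ into two nonempty parts, $q_t(-1)$ has rank two in the tensor product of the two polynomial rings. In particular it is not the product of a polynomial in the first part and a polynomial in the second part. As its degree in each variable is at most one, $q_t(-1)$ is irreducible and involves exactly the variables of $V_t$.

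All the other factors of the numerator and the denominator of $\Psi$ are products of polynomials in one variable. By unique factorization, $\rho$ permutes the sets $V_2,\dots,V_T$. Their sizes $2t-1$ are different, so $\rho$ preserves each of them. Row $t$ is $V_t\cap V_{t+1}$ for $2\le t<T$, and rows $1$ and $T$ are the remaining parts of $V_2$ and $V_T$. Hence $\rho$ preserves every row, and $\theta(\widehat K)=\theta(K)$. \qed

\end{document}
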